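# On the Computational Price of a Missing Eigengap for Odeco Tensors: Contractions, Initialization, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation bounds for orthogonally decomposable (odeco) tensors need no eigengap. We show that fast computation does. Consider a $d\times d\times d$ odeco tensor in Gaussian noise whose $r$ nonzero singular values are comparable and are either tied or evenly spread. Up to logarithmic factors, one component can be found with polylogarithmically many tensor contractions if and only if the singular values exceed $\max\{d^{3/4},d^{1/2}r^{1/3}\}$. At full rank the threshold is $d^{5/6}$, whereas $d^{3/4}$ suffices when the leading singular value is separated from the others. The upper bound is attained by a new iteration that runs in nearly linear time. The lower bound is unconditional and allows arbitrary adaptive computation between contractions.

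## 1 Introduction.

Odeco tensors are the higher order counterpart of the matrix singular value decomposition, and they underlie moment methods for many latent variable models (see, e.g., Anandkumar et al., 2014). The basic task is to estimate the singular vectors of an odeco tensor $\mathscr T$ from $\mathscr X=\mathscr T+\mathscr E$. These vectors are stable under perturbation even when singular values coincide (Auddy and Yuan, 2023). Under standard Gaussian noise in dimension $d$, any singular value $\lambda\gg\sqrt d$ is therefore statistically sufficient.

Auddy and Yuan (2025) identify initialization as the computational bottleneck, and they suggest that it becomes harder when eigengap conditions are dropped. For incoherent tensors of order $p\ge4$, their Theorem 5.2 needs only $\lambda\gtrsim d^{p/4}\log d$ at every rank $r$. Order three is different. There, their Theorem 5.1 needs $\lambda\gtrsim\max\{d^{3/4},\sqrt{dr}\}$ up to logarithms. The first term is the familiar rank one threshold (Richard and Montanari, 2014; Hopkins et al., 2015; Zhang and Xia, 2018). The second comes with no lower bound, and they leave sharper lower bounds for initialization as an open problem.

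We determine the cost of a missing eigengap for algorithms that make few passes over the tensor. The answer is governed by
$$
\lambda_*(d,r)=\max\{d^{3/4},\ d^{1/2}r^{1/3}\}.
$$

**Contractions.** Power iteration, gradient and Newton methods, random slicing, and Krylov methods on matricizations all access $\mathscr X$ in the same way. They contract it with a vector along one mode, or with a matrix along two modes. We count these contractions and treat all other computation as free.

**A faster initialization.** If $r$ singular values are comparable to the largest, then $O(\log^2d)$ contractions and $O(d^3\log^2d)$ operations find a component once $\lambda$ exceeds $\lambda_*(d,r)$ by a polylogarithmic factor. At full rank this lowers the requirement from $d$ to $d^{5/6}$. The nearly linear time method of Ma et al. (2016, Theorem 10.2) also needs $\lambda\gtrsim d$ under Gaussian noise, since it requires the signal to dominate the matricized noise.

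**A matching barrier.** At a polynomial factor below $\lambda_*(d,r)$, every algorithm needs polynomially many contractions to find a vector that is even weakly correlated with any component. No hardness conjecture is used, and the singular values need not be exactly tied. One consequence is that *raising* the smaller singular values to the level of the largest can turn an easy problem into a hard one.

Our model is the tensor version of the matrix–vector model of Simchowitz et al. (2018). Related lower bounds treat adaptive sensing (Kacham and Woodruff, 2023), bounded memory (Dudeja and Hsu, 2024), and vector contractions of a rank one spiked tensor (arXiv:2612.43030). In those settings the difficulty is that the signal is hard to see. In the range $d^{3/4}\ll\lambda\ll d^{1/2}r^{1/3}$, which is our main concern, each component would be easy to find if it were alone. The components conceal one another, and a different argument is needed.

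Section 2 sets up the model. Section 3 gives the algorithm and Section 4 the lower bound. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

## 2 Contraction Algorithms.

Tensors are written in script letters. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix or tensor. Products and powers of vectors, such as $xy$ and $x^2$, are entrywise. Constants $C,c$ are numerical, and $d$ is assumed to exceed a numerical constant.

### 2.1 Preliminaries.

We observe
$$
\mathscr X=\mathscr T+\mathscr E,\qquad \mathscr T=\sum_{i=1}^d\lambda_i\,u_i^{(1)}\circ u_i^{(2)}\circ u_i^{(3)}.\tag{1}
$$
Here $\lambda_1\ge\dots\ge\lambda_d\ge0$ with $\lambda_1>0$, the matrices $U_q=[u^{(q)}_1,\dots,u^{(q)}_d]$ are orthogonal, and $\mathscr E$ has iid $N(0,1)$ entries.

Let ${\sf Mat}_q(\mathscr X)\in\mathbb R^{d\times d^2}$ be the mode $q$ matricization. A *contraction in mode $q$* is either of the following:

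- a *slice* $\mathscr X\times_qx\in\mathbb R^{d\times d}$ for $x\in\mathbb R^d$, which is a rearrangement of ${\sf Mat}_q(\mathscr X)^\top x$;
- a *matrix contraction* ${\sf Mat}_q(\mathscr X)\,{\rm vec}(M)\in\mathbb R^d$ for $M\in\mathbb R^{d\times d}$.

An *$n$-contraction algorithm* obtains the exact values of at most $n$ contractions and returns unit vectors $\hat u^{(1)},\hat u^{(2)},\hat u^{(3)}$. Each query, and the output, may be any measurable function of the earlier answers and a random seed.

### 2.2 Effective multiplicity.

Repeated multiplication by ${\sf Mat}_q(\mathscr T){\sf Mat}_q(\mathscr T)^\top$ applies a polynomial to the squared singular values. We measure the absence of an eigengap by how poorly such a polynomial can isolate one of them:
$$
\rho_N=\min\Big\{\sum_{i:\lambda_i>0}p(\lambda_i^2)^2:\ \deg p\le N,\ \max_{i:\lambda_i>0}|p(\lambda_i^2)|=1\Big\}.
$$
If the $r$ nonzero singular values are equal, then $\rho_N=r$. If their squares are equally spaced, then
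$$
\rho_N\ge r/(24N^2).\tag{2}
$$
To see this, let $J=[\lambda_r^2,\lambda_1^2]$. Markov's inequality $\max_J|p'|\le2N^2\max_J|p|/|J|$ shows that $|p|\ge1/2$ on a subinterval of length $|J|/(4N^2)$. Hence $\rho_N\ge r/(16N^2)-1/2$, and (2) follows because $\rho_N\ge1$.

## 3 Initialization by Triangle Iteration.

The algorithm combines two maps. The first acts within one mode:
$$
A(x)={\sf Mat}_q(\mathscr X){\sf Mat}_q(\mathscr X)^\top x.
$$
The second takes vectors in two different modes and returns a vector in the third. For modes 1 and 2 it is
$$
\Delta(x,y)={\sf Mat}_3(\mathscr X)\,{\rm vec}\big[(\mathscr X\times_2y)(\mathscr X\times_1x)^\top\big],
$$
and the other pairs are defined by permuting the modes. This is a network of three copies of $\mathscr X$ joined in a triangle. Such networks have been used for other decomposition problems by Hopkins et al. (2016), Moitra and Wein (2019) and Ding et al. (2022).

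The following heuristic explains the exponent. When $\lambda\gg d^{3/4}$, iterating $A$ moves a random unit vector into the signal subspace, where its coordinates have size $r^{-1/2}$. A slice along this vector has signal $\lambda/\sqrt r$ and noise $\sqrt d$. This is why random slicing needs $\lambda\gg\sqrt{dr}$.

Each coordinate of $\Delta(x,y)$, on the other hand, has signal $\lambda^3/r$ and noise $d^{3/2}$. So for $\lambda\gg d^{1/2}r^{1/3}$ we can multiply coordinates in the unknown basis, although every slice involved is dominated by noise. Further applications of $A$ remove the noise outside the signal subspace. Accordingly, put $k=\lceil\log_2d\rceil$ and $\Phi(x,y)=A^k\Delta(x,y)$.

> **Algorithm 1** Initialization via Triangle Iteration
>
> **Input:** the tensor $\mathscr X$.
>
> 1. Draw $L=50k^2$ standard Gaussian tensors $\mathscr Z_l$, with average $\bar{\mathscr Z}$. Let $\mathscr X_l=L^{-1/2}\mathscr X+\mathscr Z_l-\bar{\mathscr Z}$. Every contraction below uses a new $\mathscr X_l$ in place of $\mathscr X$.
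> 2. Draw $g,g'\sim N(0,I_d)$. Set $x=A^kg$ in mode 1, $y=A^kg'$ in mode 2, and $z=A^{2k+3}\Phi(x,y)$.
> 3. Repeat $2k$ times: set $z\leftarrow\Phi\big(\Phi(y,z),\Phi(x,z)\big)$ and normalize $z$.
>
> **Return:** $\hat u^{(3)}=z$ and the leading singular vectors $\hat u^{(1)},\hat u^{(2)}$ of the slice along $z$.

Step 1 is Gaussian cloning (see, e.g., Brennan et al., 2018). A contraction of $\mathscr X_l$ costs one contraction of $\mathscr X$. The algorithm needs neither the rank nor the singular values.

**Theorem 3.1.** *In model (1), let $r=\#\{i:\lambda_i>\lambda_1/2\}$ and suppose that $\lambda_1\ge\lambda_*(d,r)(\log d)^{15}$. Algorithm 1 uses $O(\log^2d)$ contractions and $O(d^3\log^2d)$ operations. With probability at least $1-C/\log d$, there is an index $j\le r$ such that*
$$
\max_{1\le q\le3}\sin\angle\big(\hat u^{(q)},u_j^{(q)}\big)\le1/\log d.
$$

Ordinary power iteration can then take over. One step turns an error $s$ into at most $(\lambda_1s^2+\|\mathscr E\|)/(\lambda_j(1-s^2)-\|\mathscr E\|)$. Since $\|\mathscr E\|\le C\sqrt d$ with high probability, the error falls to the statistical rate $O(\sqrt d/\lambda_1)$.

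## 4 Lower Bounds for Initialization.

Our main result applies to every spectrum, even one that is known to the algorithm.

**Theorem 4.1.** *There is a numerical constant $C$ with the following property. Let $U_1,U_2,U_3$ in (1) be independent and Haar distributed. For $n\ge1$, put $K=n\log d$ and $\rho=\rho_{n^2}$. If*
$$
\lambda_1\le\lambda_*(d,\rho)/K^C,
$$
*then the output of any $n$-contraction algorithm satisfies*
$$
\max_{1\le q\le3}\ \max_{i:\lambda_i>0}\big|\langle\hat u^{(q)},u_i^{(q)}\rangle\big|\le\frac{K^C}{\sqrt{\max\{\rho,d^{3/4}\}}}\tag{3}
$$
*with probability at least $1-d^{-2n}$.*

For tied singular values, (3) says that the output is essentially no better than a random vector in the signal subspace. By a union bound, the same holds simultaneously for $d^n$ restarts on the same tensor, however the best run is selected. Repeating a random slicing or sketching scheme of this kind polynomially many times therefore does not help.

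**Corollary 4.2.** *Suppose that $\mathscr T$ has rank $r$ and Haar distributed singular vectors. Suppose that its nonzero singular values exceed $\lambda_1/2$, and that they are equal or have equally spaced squares.*

1. *If $\lambda_1\ge\lambda_*(d,r)(\log d)^{15}$, then $O(\log^2d)$ contractions estimate a component consistently.*
2. *If $\lambda_1\le\lambda_*(d,r)\,d^{-\varepsilon}$ for a fixed $\varepsilon\in(0,1/8]$, then with probability tending to one, the output of any algorithm using at most $d^{c\varepsilon}$ contractions has correlation at most $d^{-1/4}$ with every component.*

For example, take $\lambda=d^{4/5}$. For the spectrum $(2\lambda,\lambda,\dots,\lambda)$, Theorem 3.1 applies with $r=1$, and $O(\log^2d)$ contractions suffice. For the stronger signal $(2\lambda,2\lambda,\dots,2\lambda)$, finding any component takes $d^{\Omega(1)}$ contractions.

The proof of Theorem 4.1 expresses the queries and answers in the singular bases. Its key step, Lemma 5, splits the answer to *any* matrix contraction into three parts. The first is fresh noise. The second is a linear combination of earlier queries, multiplied by ${\rm diag}(\lambda_i^2)$. This part can be large, but without an eigengap it cannot favor any coordinate. The third is a remainder that is no larger, up to a power of $K$, than what the triangle map produces. Below the threshold this remainder is buried in the noise.

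## 5 Concluding Remarks

For third order odeco tensors, eigengaps are irrelevant to statistical recovery but matter for fast initialization. The dependence on the rank anticipated by Auddy and Yuan (2025) is real for contraction algorithms. It begins at $r=d^{3/4}$, and its order is $d^{1/2}r^{1/3}$.

Theorem 4.1 bounds the number of contractions and is not a lower bound against all polynomial time algorithms. Indeed $d$ slices reveal the whole tensor, after which methods such as sum-of-squares become available. We have not determined the exact number of contractions needed below the threshold, nor optimized the logarithmic factors. Extending Theorem 3.1 beyond Gaussian noise would require a substitute for the cloning step.

## 6 Proofs

### 6.1 Proof of Result in Section 3

Computing covariances shows that the $\mathscr X_l$ are independent observations from (1) with signal $\mathscr T/\sqrt L$. For this proof, $\lambda_i$ denotes the rescaled singular values. Put $\lambda=\lambda_1$ and $\nu=(\lambda_i/\lambda)_{i\le d}$. With $\delta=(\log d)^{-13}$, the hypothesis gives
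$$
\sqrt{\log d}\;\lambda_*(d,r)/\lambda=o(\delta).\tag{4}
$$
By rotation invariance we may take $U_q=I_d$. Scalar factors do not affect the output, so we divide $A$ by $\lambda^2$ and $\Delta$ by $\lambda^3$. Define $|x|_r=\max\{\|x\|_\infty,\|x\|/\sqrt r\}$, and note that $\|\nu^{2k}\|\le2\sqrt r$.

**Lemma 1.** *Fix $x$ and $k\le m\le3k$. With probability at least $1-d^{-2}$, the vector $w=A^mx-\nu^{2m}x$ satisfies*
$$
\|w\|_\infty\le Ck\delta\|x\|_\infty,\qquad\|w\|\le Ck\delta\min\{\|x\|,\sqrt r\|x\|_\infty\}.
$$

**Lemma 2.** *Fix $x,y$ in any two different modes. With probability at least $1-Cd^{-2}$, the vector $w=\Phi(x,y)-\nu^{2k+3}xy$ satisfies*
$$
|w|_r\le Ck\delta\,|x|_r|y|_r,\qquad\|w\|\le Ck\delta\,|x|_r\|y\|.
$$

**Proof of Theorem 3.1.** The algorithm makes $12k^2+28k+10\le L$ contractions. Each contraction or matrix operation costs $O(d^3)$. Every input to $A$ or $\Phi$ is independent of the copies applied to it. We may therefore assume the conclusions of Lemmas 1 and 2 in all $O(k)$ applications.

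Let $\omega=\nu^{10k+9}gg'$, let $j$ maximize $|\omega_i|$, and put $\gamma=(\log d)^{-2}$. With probability at least $1-C/\log d$,
$$
\|g\|_\infty,\|g'\|_\infty\le2\sqrt{\log d},\qquad|\omega_j|\ge\gamma,\qquad\max_{i\ne j}|\omega_i|\le(1-\gamma)|\omega_j|.\tag{5}
$$
The second claim follows from $|\omega_j|\ge|g_1g_1'|$. For the third, condition on $g'$ and on all coordinates of $g$ except $g_i$. The event $\{j=i\}$ then has the form $\{|g_i|\ge t\}$. The Gaussian hazard rate at $t$ is at most $1+t$. So for $t\le2\sqrt{\log d}$,
$$
\mathbb P\big(t\le|g_i|<t/(1-\gamma)\big)\le C\gamma\log d\cdot\mathbb P(|g_i|\ge t).
$$
Summing over $i$ proves the claim. Moreover, (5) forces $j\le r$, because $\nu_i^{10k}\le d^{-10}$ for $i>r$.

By Lemma 1, both $|x-\nu^{2k}g|_r$ and $|y-\nu^{2k}g'|_r$ are at most $Ck\delta\sqrt{\log d}$. In particular $|x|_r,|y|_r\le C\sqrt{\log d}$. Let $F(z)$ be the unnormalized update in Step 3, and let $\delta_1=C\delta\log^2d$. Three applications of Lemma 2 give
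$$
\|F(z)-\omega z^2\|_\infty\le\delta_1|z|_r^2,\qquad\|F(z)-\omega z^2\|\le\delta_1|z|_r\|z\|.\tag{6}
$$
In the same way, the starting vector satisfies $|z_0-\omega|_r\le\delta_1$.

Rescale each iterate $z_t$ so that its $j$th coordinate is one. Put $\theta_t=\|z_t-e_j\|_\infty$ and $s_t=\|z_t-e_j\|$. By (5),
$$
\theta_t\le1-\gamma/2,\qquad s_t\le C\sqrt r\log^3d\tag{7}
$$
holds at $t=0$. Whenever (7) holds we have $|z_t|_r\le C\log^3d$, and (6) yields
$$
\theta_{t+1}\le\theta_t^2+\delta_2,\qquad s_{t+1}\le(\theta_t+\delta_2)s_t+\delta_2,\qquad\delta_2=C(\log d)^{-3}.
$$
Since $\delta_2=o(\gamma)$, the bounds (7) persist. While $\theta_t\ge1/4$, the gap $1-\theta_t$ grows by a factor of at least $9/8$ per step. So $\theta_t\le1/4$ after $O(\log\log d)$ steps, and from then on $s_{t+1}\le s_t/2+\delta_2$. Hence $s_{2k}\le3\delta_2$.

The final slice is then within $C\lambda\delta_2+3\sqrt d$ of $\pm\lambda_je_je_j^\top$ in operator norm, except with probability $e^{-d/2}$. Since $\lambda_j>\lambda/2$, Wedin's theorem completes the proof. ∎

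### 6.2 Proofs of Results in Section 4

Put $N=n^2$. A *fresh query* contracts the signal with a unit vector, or with a matrix of unit Frobenius norm, and adds new independent standard Gaussian noise to the result.

**Lemma 3.** *Suppose $\lambda_1\le d$. For each $n$-contraction algorithm there is a family of at most $\exp(K^5)$ algorithms, each making at most $N$ fresh queries to $2\mathscr T$, with the following property. For any event determined by $(U_1,U_2,U_3)$ and the output, its probability under the original algorithm is at most $2n^3e^{-K^2}$ plus the sum of its probabilities over the family.*

From now on we consider fresh queries. Let $\Lambda$ be the diagonal matrix of singular values of $2\mathscr T$, and let $\lambda=\|\Lambda\|$. By conditioning on the seed, we may take the algorithm to be deterministic.

*An enriched experiment.* We reveal more than the algorithm requests. In mode 1 the rules are as follows, and the other modes are symmetric.

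- For a slice query $x$, reveal $\alpha=U_1^\top x$, and then the answer $Y=U_2\,{\rm diag}(\Lambda\alpha)U_3^\top+G$.
- For a matrix query $M$, let $m_i=(U_2e_i)^\top MU_3e_i$. Reveal $z=\Lambda m+\xi$, and then the answer $U_1z$.

Here $G$ and $\xi$ are new standard Gaussian arrays, so the answers have the correct law.

Fix a time $t\le N$. A quantity is *known* if it is a function of what has been revealed by then. Let $\mathcal A_q$ be the span of the vectors $\alpha$ and $z$ revealed in mode $q$. Let $Q_q$ be the projection onto $\mathcal A_q^\perp$, and set
$$
V_q=U_qQ_q,\qquad P_q=V_qV_q^\top,\qquad d_q={\rm rank}(P_q)\ge d-N.
$$
The matrices $Q_q$, $P_q$ and $U_q-V_q$ are known.

Fix a set $\mathcal I\supseteq\{i:\lambda_i>0\}$ and a number $h$. Put $\kappa=\lambda\sqrt{h/d}$ and assume that
$$
1/d\le h\le1,\qquad\lambda h\le1,\qquad\kappa\le d^{-1/8},\qquad N\le d/4.\tag{8}
$$
Let $\mathcal G_t$ be the known event that all slices so far satisfy $\|Y\|\le4\sqrt d$ and that
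$$
\|(I-Q_q)e_i\|^2\le h\quad\text{for all }i\in\mathcal I\text{ and all }q.\tag{9}
$$

We write $F\prec\Psi$, or $F=O_\prec(\Psi)$, if
$$
\|F\,\mathbb 1_{\mathcal G_t}\|_{L^k}\le(kK)^{C'}\Psi\quad\text{for all }k\ge2.
$$
The constant $C'$ is numerical. In particular, it does not depend on $t$, $h$, the algorithm, or the known quantities entering $F$. This relation is preserved under products, under sums of $K^{O(1)}$ terms, and under maxima of $d$ terms. For maxima, use the moment of order $k+\log d$. Taking $k=K^7$ in Markov's inequality gives
$$
F\prec\Psi\quad\Longrightarrow\quad\mathbb P\big(\mathcal G_t\cap\{|F|>K^{8C'+1}\Psi\}\big)\le\exp(-K^7).\tag{10}
$$

**Lemma 4.** *Assume (8). Let $x,a$ be known vectors of norm at most one.*

(a) $x^\top V_qa\prec\kappa+d^{-1/2}$.

(b) $x^\top V_qe_i\prec d^{-1/2}$ *for* $i\in\mathcal I$.

(c) *If $x$ is a unit vector in the range of $P_q$, and $D$ is a known diagonal matrix supported on $\mathcal I$ with $\|D\|_F\le1$, then*
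$$
d_q\,x^\top V_qDV_q^\top x={\rm tr}(Q_qD)+O_\prec(1+\kappa\sqrt d).
$$

**Lemma 5.** *Assume (8). For a known matrix query in mode $q$, there is a known vector $a\in\mathcal A_q$ such that*
$$
\|\Lambda m-\Lambda^2a\|_\infty\prec\lambda h+\frac{\lambda^3h}{d^{3/2}},\qquad\|\Lambda^2a\|_\infty\prec\frac{\lambda^2\sqrt h}{d}.
$$

**Proof of Theorem 4.1.** By Lemma 3, it suffices to show that an algorithm with $N$ fresh queries violates (3) with probability at most $\exp(-K^6)$. We treat two cases together.

*Case 1: $\rho\ge d^{3/4}$.* Let $\mathcal I=\{i:\lambda_i>0\}$ and $\mathcal P=\{(p(\lambda_i^2))_{i\in\mathcal I}:\deg p\le N\}$.

*Case 2: $\rho<d^{3/4}$.* Now $\lambda\le2d^{3/4}K^{-C}$. Let $\mathcal I=[d]$, let $\mathcal P$ be the space of constant vectors, and redefine $\rho=d$.

In both cases an orthonormal basis $(\pi_j)$ of $\mathcal P$ has at most $N+1$ elements, and $\|\pi_j\|_\infty\le\rho^{-1/2}$. We may assume that $K^C\le\sqrt\rho$, since otherwise (3) is trivial.

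Set $h=K^{C_1}/\rho$, where $C_1$ is chosen below and $C$ is chosen last. Let $\zeta=\lambda h+\lambda^3h/d^{3/2}$, with the extra term $\lambda^2\sqrt h/d$ added in Case 2. In both cases $\lambda\le2d^{1/2}\rho^{1/3}K^{-C}$ and $\rho\ge d^{3/4}$. Consequently
$$
\zeta\le14K^{C_1-C},\qquad\kappa\le2K^{C_1/2-C}d^{-1/8},\qquad\kappa\sqrt{d/\rho}\le\lambda h\le\zeta.\tag{11}
$$
Thus (8) holds when $C$ is large.

*Innovations.* To query $t$, made in mode $q$, we attach a vector $g_t\in\mathbb R^{\mathcal I}$. The matrices in its definition are those of time $t-1$.

- For a slice along $x$, let $\bar x=P_qx/\|P_qx\|$ and $g_t=\sqrt{d_q}\,(V_q^\top\bar x)_{\mathcal I}$. If $P_qx=0$, then $\mathcal A_q$ does not change and we omit $g_t$.
- For a matrix query, let $g_t=(z-\Lambda^2a)_{\mathcal I}$ in Case 1, with $a$ from Lemma 5. In Case 2, let $g_t=z$. Either way, $\|g_t-\xi_{\mathcal I}\|_\infty\prec\zeta$.

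Each $g_t$ is known at time $t$. For slices this holds because $V_q^\top x=Q_q\alpha$.

On $\mathcal I$, each new generator of $\mathcal A_q$ is a multiple of $g_t$ plus an earlier element of $\mathcal A_q$. In Case 1 that earlier element may also be multiplied by $\Lambda^2$. The polynomial degree therefore rises by at most one per query, and
$$
\{a_{\mathcal I}:a\in\mathcal A_q\}\subseteq{\rm span}\{\pi_jg_s:\ \text{all }j,\ \text{all }s\le t\text{ in mode }q\}.\tag{12}
$$

*The inductive event.* By Lemmas 4(b) and 5, $\|g_t\|_\infty\prec1$ relative to $\mathcal G_{t-1}$. Let $C_0$ be the exponent that (10) provides for this bound, and set $C_1=2C_0+5$.

Let $\mathcal H_t$ be the event that all slices up to time $t$ satisfy $\|Y\|\le4\sqrt d$, and that for all $s,s'\le t$ in a common mode and all $j,l$,
$$
\|g_s\|_\infty\le K^{C_0},\qquad\big|\langle\pi_jg_s,\pi_lg_{s'}\rangle-\mathbb 1(j=l,\,s=s')\big|\le\frac1{4N^2}.\tag{13}
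$$
On $\mathcal H_t$, the at most $2N^2$ vectors in (12) have a Gram matrix whose smallest eigenvalue is at least $1/2$. So every unit vector in their span has squared entries at most $4N^2K^{2C_0}/\rho\le h$. This gives (9), and hence $\mathcal H_t\subseteq\mathcal G_t$.

*The inductive step.* Work on $\mathcal H_{t-1}$. For $s<t$ put $b=\pi_j\pi_lg_s$, and put $D={\rm diag}(\pi_j\pi_l)$, both extended by zero outside $\mathcal I$. These are known, and
$$
\|b\|\le K^{C_0}\rho^{-1/2},\quad\|b\|_1\le K^{C_0},\quad\|D\|_F\le\rho^{-1/2},\quad\|D\|\le\rho^{-1},\quad\sum_i|D_{ii}|\le1.
$$
The new inner products in (13) are $\langle b,g_t\rangle$ and $g_t^\top Dg_t$, and ${\rm tr}\,D=\mathbb 1(j=l)$. We claim that
$$
|\langle b,g_t\rangle|+|g_t^\top Dg_t-{\rm tr}\,D|\prec K^{C_0}(\rho^{-1/2}+\zeta).\tag{14}
$$
For a slice, this follows from Lemma 4(a) and (c), the last bound in (11), and $|{\rm tr}(Q_qD)-{\rm tr}\,D|\le N/\rho$. For a matrix query, $\xi$ is independent of the past. The Gaussian forms $\langle b,\xi\rangle$ and $\xi^\top D\xi-{\rm tr}\,D$ are thus $O_\prec(K^{C_0}\rho^{-1/2})$. Replacing $\xi$ by $g_t$ changes them by $O_\prec(K^{C_0}\zeta)$.

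Now take $C$ large. By (10), (11) and $\rho^{-1/2}\le K^{-C}$, each new inequality in (13) fails on $\mathcal H_{t-1}$ with probability at most $\exp(-K^7)$. When they all hold, (9) holds at time $t$. A new slice then has $\|Y\|\le\lambda\sqrt h+\|G\|\le4\sqrt d$, except with probability $e^{-d/2}$. A union bound gives $\mathbb P(\mathcal H_N^c)\le K^{O(1)}\exp(-K^7)$.

Finally, the output is known at time $N$. By (9) and Lemma 4(b),
$$
\max_{i\in\mathcal I}|\langle\hat u^{(q)},U_qe_i\rangle|\prec\sqrt h+d^{-1/2}.
$$
One more use of (10) proves (3) outside an event of probability $\exp(-K^6)$. ∎

**Proof of Corollary 4.2.** Part 1 is Theorem 3.1. For part 2, (2) gives $\lambda_*(d,\rho_{n^2})\ge\lambda_*(d,r)/(3n^{4/3})$. If $n\le d^{c\varepsilon}$ with $c=1/(2C+4)$, then $3n^{4/3}K^C\le d^\varepsilon$ for large $d$. Theorem 4.1 then bounds the correlations by $d^{\varepsilon-3/8}\le d^{-1/4}$. ∎

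### 6.3 Proofs of Lemmas

**Proof of Lemma 1.** A slice along $x$ is $Y={\rm diag}(\lambda_ix_i)+\|x\|G$, and $\lambda^2(Ax)_i=\lambda_iY_{ii}+\|Y\|_F\,\xi_i$. Here $G$ and $\xi$ are independent standard Gaussian arrays. With probability at least $1-d^{-3}$, (4) therefore gives
$$
\|Ax-\nu^2x\|_\infty\le C\sqrt{\log d}\,\frac{\lambda+d}{\lambda^2}\|x\|\le\frac{\delta\|x\|}{\sqrt d}.
$$
So each step has relative error at most $\delta$ in both $\ell_\infty$ and $\ell_2$. It follows that $\|w\|_\infty\le2m\delta\|x\|_\infty$ and $\|w\|\le2m\delta\|x\|$.

For the remaining bound, the first $r$ coordinates of $w$ have norm at most $2m\delta\sqrt r\|x\|_\infty$. Let $t_l$ be the norm of the last $d-r$ coordinates of $A^lx$. Then
$$
t_{l+1}\le t_l/4+\delta\big(t_l+2\sqrt r\|x\|_\infty\big),
$$
so $t_m\le(2^{-m}\sqrt d+4\delta\sqrt r)\|x\|_\infty$. The same coordinates of $\nu^{2m}x$ have norm at most $4^{-m}\sqrt d\|x\|_\infty$. Since $2^{-m}\sqrt d\le\delta$, the lemma follows. ∎

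**Proof of Lemma 2.** By symmetry, take modes 1 and 2. The two slices are $Y_1={\rm diag}(\lambda_ix_i)+\|x\|G_1$ and $Y_2={\rm diag}(\lambda_iy_i)+\|y\|G_2$, and
$$
\lambda^3\Delta(x,y)_i=\lambda_i(Y_2Y_1^\top)_{ii}+\|Y_2Y_1^\top\|_F\,\xi_i.
$$
Write $\Delta(x,y)=\nu^3xy+e'+e''$, where $e'_i=\lambda_i^2y_i\|x\|(G_1)_{ii}/\lambda^3$. With probability at least $1-d^{-2}$,
$$
\|Y_1\|\le(\lambda+3\sqrt{rd})|x|_r,\qquad\|Y_2\|_F\le(\lambda+2d)\|y\|,\qquad\max_i|(G_2G_1^\top)_{ii}|\le C\sqrt{d\log d},
$$
and all $\xi_i$, $(G_1)_{ii}$ and $(G_2)_{ii}$ are $O(\sqrt{\log d})$. On this event $|e_i'|\le\delta|x|_r|y_i|$, and
$$
\|e''\|_\infty\le C\sqrt{\log d}\,\frac{(\lambda+\sqrt{rd})(\lambda+d)}{\lambda^3}\,|x|_r\|y\|\le\frac{\delta|x|_r\|y\|}{\sqrt r}.
$$
The last step uses (4), together with the fact that each of $\sqrt r/\lambda$, $d\sqrt r/\lambda^2$ and $rd^{3/2}/\lambda^3$ is at most $\lambda_*(d,r)/\lambda$.

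The map $A^k$ is linear and independent of the three summands. Apply Lemma 1 to each summand. For the Euclidean norm, use its bound in terms of $\|\cdot\|$ for $\nu^3xy$ and $e'$. For $e''$, use its bound in terms of $\sqrt r\|\cdot\|_\infty$, along with $\|\nu^{2k}\|\le2\sqrt r$. This gives both assertions. ∎

**Proof of Lemma 3.** After $t$ contractions, the algorithm has seen the projection of $\mathscr X$ onto a subspace $\mathcal V_t$. This subspace is determined by the seed and the first $t-1$ answers. Given $\mathscr T$ and those answers, the noise on $\mathcal V_{t-1}^\perp$ is still standard Gaussian. To simulate step $t$, it thus suffices to generate the projection of $\mathscr T$ onto $\mathcal V_t$ plus new standard Gaussian noise, and to keep the part orthogonal to $\mathcal V_{t-1}$.

Let $\mathcal X_q$ be the span of the slicing vectors used in mode $q$. Let $\mathcal M_1$ be the span of the mode 1 query matrices after projection onto $\mathcal X_2^\perp\otimes\mathcal X_3^\perp$. Define
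$$
\mathcal S_1=\mathcal X_1\otimes\mathbb R^d\otimes\mathbb R^d,\qquad\mathcal F_1=\mathcal X_1^\perp\otimes\mathcal M_1,
$$
and likewise for the other modes. These six subspaces span $\mathcal V_t$, and every $\mathcal S_q$ is orthogonal to every $\mathcal F_{q'}$. Let $\Sigma$ be the sum of the six orthogonal projections.

Make fresh queries to $2\mathscr T$ along orthonormal bases of the $\mathcal X_q$ and $\mathcal M_q$. This takes at most $n$ queries. Projecting, adding and halving the answers gives a sample from $N(\Sigma\mathscr T,\Sigma/4)$.

Let $\mathscr B$ be a unit eigenvector of $\Sigma$ with eigenvalue $\sigma\ge1/4$. The sample provides $\langle\mathscr T,\mathscr B\rangle$ with Gaussian error of variance $1/(4\sigma)\le1$, independently across orthonormal eigenvectors. We add noise to make each variance equal to one.

Few eigenvalues lie in $(0,1/4)$. The projections onto the $\mathcal S_q$ commute, so they contribute the eigenvalues $1,2,3$. The other nonzero eigenvalues are eigenvalues of the Gram matrix $I+O$ of the union of orthonormal bases of the $\mathcal F_q$. A pair of unit matrices $M,M'$ from different modes contributes at most $\|M'M^\top\|_F^2\le1$ to the squared Frobenius norm of the corresponding block of $O$. Hence
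$$
\|O\|_F^2\le\sum_{q\ne q'}\dim\mathcal M_q\dim\mathcal M_{q'}\le n^2,
$$
and at most $2n^2$ eigenvalues lie in $(0,1/4)$.

For each of these eigenvectors, supply the simulator with $\langle\mathscr T,\mathscr B\rangle$ rounded to a multiple of $e^{-K^2}$, and let it add standard Gaussian noise. Over all steps, the rounding costs at most $2n^3e^{-K^2}$ in total variation. Since $\|\mathscr T\|_F\le d^{3/2}$, there are at most $\exp(4n^3K^2)\le\exp(K^5)$ possible tables of supplied values.

Each fixed table defines an algorithm that uses only fresh queries. Run all of them with the same seed and the same noise. The simulation then coincides with one of these runs, and a union bound proves the lemma. ∎

The last two proofs use integration by parts under the posterior. Conditioning a Haar matrix on its action on a subspace is familiar from message passing (Rangan et al., 2019). The identities below are Schwinger–Dyson equations on the orthogonal group (Collins et al., 2009). We convert them into moment bounds in the manner of Chatterjee (2007).

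*The posterior.* Given the history, $(U_1,U_2,U_3)$ has density proportional to $e^H$ with respect to the product of the invariant measures on the sets
$$
\{U\in O(d):U\text{ takes the revealed values on }\mathcal A_q\}.
$$
A mode 1 slice contributes $\langle Y,U_2\,{\rm diag}(\Lambda\alpha)U_3^\top\rangle$ to $H$. Its quadratic term is constant, because $\alpha$ is known. A matrix query contributes $-\|z-\Lambda m(U)\|^2/2$. This description follows by induction on the observations. Revealing $U_qa$ or $U_q^\top x$ for a known argument shrinks one of the sets. Revealing $Y$ or $z$ multiplies the density by a Gaussian likelihood.

The gradients in $U_2$ of these two contributions are $YU_3\,{\rm diag}(\Lambda\alpha)$ and $MU_3\,{\rm diag}(\Lambda\xi)$. Here $\xi=z-\Lambda m(U)$ is standard Gaussian under the joint law. On $\mathcal G_t$, the gradient of $H$ in $U_q$ therefore has the form
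$$
4\kappa d\sum_sB_sU_{q_s}D_s.\tag{15}
$$
The sum is over the queries made in modes other than $q$. The mode $q_s$ differs from both $q$ and the mode of query $s$. Each $B_s$ is known with $\|B_s\|\le1$, and each $D_s$ is diagonal. More precisely:

- For a slice, $B_s$ is $Y_s/(4\sqrt d)$ or its transpose. The matrix $D_s={\rm diag}(\Lambda\alpha_s)/(\lambda\sqrt h)$ is known, and $\|D_s\|\le1$ by (9).
- For a matrix query, $\|B_s\|_F\le1$ and $\|D_s\|\le\|\xi_s\|_\infty\prec1$.

Fix $q$ and write $P,Q,V$ for $P_q,Q_q,V_q$. Take a known orthonormal basis $(b_j)$ of the range of $P$, and let $W$ range over the matrices $b_jb_l^\top-b_lb_j^\top$ with $j<l$. Let $\partial_W$ denote the derivative along $U_q\mapsto e^{sW}U_q$. These flows preserve the invariant measure, and $\partial_WV=WV$. Direct expansion gives, for any matrix $Z$,
$$
\sum_WWZW=PZ^\top P-{\rm tr}(PZ)P.\tag{16}
$$
For vectors $c,v$ that depend smoothly on $(U_1,U_2,U_3)$, define
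$$
\Omega=\sum_W(c^\top Wv)W=P(cv^\top-vc^\top)P,
$$
$$
\partial_\Omega=\sum_W(c^\top Wv)\,\partial_W,\qquad{\rm div}\,\Omega=\sum_W\partial_W(c^\top Wv).
$$
The nuclear norm of $\Omega$ is at most $2\|c\|\|v\|$. So (15) gives
$$
|\partial_\Omega H|/d\le O_\prec(\kappa)\,\|c\|\|v\|.\tag{17}
$$

**Lemma 6.** *Let $f$ be a function of the history and of $(U_1,U_2,U_3)$ that is smooth in the latter and bounded on $\mathcal G_t$. Let $d'\in\{d_q-1,d_q\}$. If*
$$
F:=f+({\rm div}\,\Omega+\partial_\Omega H)/d'\prec\Psi\qquad\text{and}\qquad\partial_\Omega f\prec d\Psi^2,
$$
*then $f\prec\Psi$.*

**Proof.** For smooth $\varphi$, the posterior mean of $\partial_W\varphi+\varphi\,\partial_WH$ is zero. Take $\varphi=f^{2k-1}c^\top Wv$, sum over $W$, and average over histories in $\mathcal G_t$. With all expectations restricted to $\mathcal G_t$, this gives
$$
\mathbb Ef^{2k}=\mathbb E\big[f^{2k-1}F\big]+(2k-1)\,\mathbb E\big[f^{2k-2}\,\partial_\Omega f/d'\big].
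$$
Hölder's inequality yields $\|f\|_{L^{2k}}\le\|F\|_{L^{2k}}+(4k\|\partial_\Omega f\|_{L^k}/d)^{1/2}$. ∎

We mostly take $v=Va$ with $a$ known. Then (16) gives ${\rm div}\,\Omega=-(d_q-1)c^\top v+R$, where $R=\sum_W(\partial_Wc)^\top Wv$. For known $\mu$, Lemma 6 becomes the rule
$$
\frac{R+\partial_\Omega H}{d_q-1}=\mu+O_\prec(\Psi)\ \text{ and }\ \partial_\Omega(c^\top v)\prec d\Psi^2\quad\Longrightarrow\quad c^\top v=\mu+O_\prec(\Psi).\tag{18}
$$
When $a=e_i$ with $i\in\mathcal I$, we have $\Omega U_q=Pc\,e_i^\top Q-vc^\top V$. By (9), the vector $U_{q_s}D_sQe_i$ is within $2\|D_s\|\sqrt h$ of $(D_s)_{ii}V_{q_s}e_i$. Hence (15) gives
$$
\frac{\partial_\Omega H}{4\kappa d}=\sum_s\Big[(D_s)_{ii}\,c^\top PB_sV_{q_s}e_i-v^\top B_sU_{q_s}D_sV^\top c\Big]+O_\prec(\sqrt h)\,\|c\|.\tag{19}
$$

**Proof of Lemma 4.** A *word of length $\ell$* is a product
$$
S=Z_0\,(V_{p_1}E_1V_{p_1'}^\top)\,Z_1\cdots(V_{p_\ell}E_\ell V_{p_\ell'}^\top)\,Z_\ell.
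$$
Here the $p_j,p_j'$ are modes, all $Z_j$ and $E_j$ are known with norm at most one, and the $E_j$ are diagonal. We prove (a) and (b) with $x^\top S$ in place of $x^\top$. The constants depend on $\ell$, but only boundedly many lengths are used.

Apply (18) with $c=S^\top x$. We have $|\partial_\Omega(c^\top v)|\le4\ell+2$, so the second condition of (18) holds whenever $\Psi\ge d^{-1/2}$.

By (16), each occurrence of $V$ or $V^\top$ in $S$ contributes two terms to $R$. One is bounded by $1$. The other is a trace, of size at most $d$, multiplied by
$$
x^\top S'Va\qquad\text{or}\qquad x^\top S'V_pEQa.\tag{20}
$$
Here $S'$ is the shorter word preceding the bracket that contains the occurrence. The first form arises from a bracket $(VEV_p^\top)$. The second arises from $(V_pEV^\top)$, using $V^\top V=Q$.

(a) Both expressions in (20) have the form being estimated, with a shorter word. By (17), $\partial_\Omega H/d\prec\kappa$. Induction on $\ell$ gives $x^\top SVa\prec\kappa+d^{-1/2}$.

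(b) Suppose that $x^\top SV_pe_i\prec\Psi$ for all $x$, all words and all modes. This is true for $\Psi=1$. Applying it to the normalized rows of a known matrix $M$ gives
$$
\|MSV_pe_i\|\prec\Psi\qquad\text{whenever }\|M\|_F\le1.\tag{21}
$$
We show that $\Psi$ can be replaced by $d^{-1/2}+\kappa\Psi$.

In (19), the first summand is $O_\prec(\Psi)$ by assumption. Consider the second summand. For a matrix query, $\|B_s^\top v\|\prec\Psi$ by (21). For a slice, split $U_{q_s}=V_{q_s}+(U_{q_s}-V_{q_s})$. The first part gives $x^\top S(VD_sV_{q_s}^\top)B_s^\top Ve_i$, which involves a word of length $\ell+1$ and is $O_\prec(\Psi)$. The second part is $O_\prec(\Psi)$ by (21), because $B_s(U_{q_s}-V_{q_s})$ is known and has Frobenius norm at most $\sqrt N$. Since $\kappa\sqrt h=\lambda h/\sqrt d\le d^{-1/2}$, we obtain
$$
\partial_\Omega H/d\prec\kappa\Psi+d^{-1/2}.
$$

In the second expression of (20), write $EQe_i=E_{ii}e_i-E(I-Q)e_i$. By (a) and (9), the last part contributes $O_\prec(\sqrt h(\kappa+d^{-1/2}))=O_\prec(d^{-1/2})$. All other terms in (20) are shorter words applied to some $V_pe_i$. Induction on $\ell$ and (18) give the improved bound.

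Since $\kappa\le d^{-1/8}$, four such improvements prove (b). They also prove (21) with $\Psi=d^{-1/2}$.

(c) Let $Z=VDV^\top$, and take $c=x$ and $v=Zx$. By (b), $\|v\|\prec d^{-1/2}$. Since $\partial_WZ=WZ-ZW$, (16) gives
$$
{\rm div}\,\Omega=-d_q\,x^\top Zx+{\rm tr}(QD).
$$
Moreover $\partial_\Omega(x^\top Zx)=2\|v\|^2-2(x^\top v)^2\prec1/d$, and $\partial_\Omega H/d\prec\kappa/\sqrt d$ by (17). Apply Lemma 6 with $f=x^\top Zx-{\rm tr}(QD)/d_q$, $d'=d_q$ and $\Psi=1/d+\kappa/\sqrt d$. ∎

**Proof of Lemma 5.** Take the query to be in mode 1. Fix $i\in\mathcal I$, and put $v_p=V_pe_i$ and $\theta=h+\kappa/\sqrt d$. Throughout we use (21) with $\Psi=d^{-1/2}$, and the inequality $1/d\le h$.

*Step 1.* We show that for any known $Z$ with $\|Z\|_F\le1$,
$$
v_p^\top Zv_q=\mathbb 1(p=q)\,\frac{{\rm tr}(P_qZ)}{d_q-1}+O_\prec(\theta).\tag{22}
$$
Apply (18) in mode $q$ with $c=Z^\top v_p$. Both $\|c\|$ and $\|Zv_q\|$ are $O_\prec(d^{-1/2})$. Hence $\partial_\Omega(c^\top v_q)\prec1/d$, and $\partial_\Omega H/d\prec\kappa/\sqrt d$ by (17).

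If $p\ne q$, then $R=0$. If $p=q$, then (16) gives $R=-v_q^\top Z^\top v_q+{\rm tr}(P_qZ)\|v_q\|^2$. Here $1-h\le\|v_q\|^2\le1$ and $|{\rm tr}(P_qZ)|\le\sqrt d$. This proves (22).

*Step 2.* Let $B$ and $D$ be known with norm at most one, with $D$ diagonal, and let $p\in\{1,3\}$. We show that
$$
v_2^\top BU_pDV_2^\top Mv_3\prec\theta.\tag{23}
$$
The known part $U_p-V_p$ contributes at most $\|(U_p-V_p)^\top B^\top v_2\|\,\|Mv_3\|\prec1/d$.

For the rest, apply (18) in mode 3 with $c=M^\top(V_2DV_p^\top)B^\top v_2$. Again $\|c\|$ and $\|Mv_3\|$ are $O_\prec(d^{-1/2})$. So $\partial_\Omega(c^\top v_3)\prec1/d$ and $\partial_\Omega H/d\prec\kappa/\sqrt d$.

If $p=1$, then $R=0$. If $p=3$, then (16) gives
$$
R=O(1)-{\rm tr}(V_3DV_2^\top M)\;v_2^\top Bv_3.
$$
The trace is at most $\sqrt d$ in absolute value. Applying (22) to $B/\sqrt d$ gives $v_2^\top Bv_3\prec\sqrt d\,\theta$. Thus $R/d\prec\theta$, and (23) follows.

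*Step 3.* By (9) and (21), $m_i=v_2^\top Mv_3+O_\prec(h)$. Apply (18) in mode 2 with $c=Mv_3$. Now $R=0$ and $\partial_\Omega(c^\top v_2)\prec1/d$, so it remains to evaluate (19).

The error term in (19) is $O_\prec(h)$. For a matrix query $s$, both summands are $O_\prec(1/d)$ by (21). For a slice $s$, the second summand is $O_\prec(\theta)$ by (23). The first summand is
$$
(D_s)_{ii}\;v_3^\top(M^\top P_2B_s)\,v_{q_s}.
$$
By (22), this is $O_\prec(\theta)$ unless $q_s=3$, that is, unless the slice was taken in mode 1. In that case it equals
$$
\frac{(\Lambda\alpha_s)_i}{\lambda\sqrt h}\,\tau_s+O_\prec(\theta),\qquad\tau_s=\frac{{\rm tr}(P_3M^\top P_2B_s)}{d_3-1}.
$$
The number $\tau_s$ is known, does not depend on $i$, and satisfies $|\tau_s|\le2/\sqrt d$. Define
$$
a=\frac{4\sqrt d}{d_2-1}\sum_{\text{mode 1 slices }s}\tau_s\,\alpha_s\in\mathcal A_1.
$$
Then (18) gives
$$
m_i=(\Lambda a)_i+O_\prec(h+\kappa\theta)=(\Lambda a)_i+O_\prec\big(h+\lambda^2h/d^{3/2}\big).
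$$
Also $|a_i|\le CN\sqrt h/d$ by (9). Multiply both bounds by $\Lambda_{ii}\le\lambda$ and take the maximum over $i\in\mathcal I$. Since $\Lambda$ vanishes outside $\mathcal I$, both assertions follow. ∎
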